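# Towards Identifiable Domain Translation without Matched Distributions: A Projective Posterior Matching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a content-preserving map between two domains from unpaired samples. Shrestha and Fu (2024) proved that this map is identifiable when it carries several diverse conditional distributions exactly onto their counterparts. Their theorem needs an invertible translation, the same auxiliary variable in both domains, and the same distribution of content in both domains. We remove all three requirements at once. The translation may be many-to-many. Each domain may have its own labels, related to hidden classes by an unknown matrix. The two content distributions need only overlap. For generic class densities on a $d$-dimensional content space, the translation is identifiable whenever the two label sets share $d+2$ linear dimensions, and this number cannot be lowered. For smooth translations and an unknown invertible relation between the labels, we also determine the minimax $L^q$ risk up to constants for every finite $q\ge1$. It equals the risk of regression from noisy pairs for $q$ below an explicit threshold, and can be polynomially larger above it.

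## 1 Introduction

Domain translation turns a sample of one domain, such as a photograph, into a sample of another domain with the same content. In UDT no corresponding pairs are observed. The usual remedy, popularized by CycleGAN (Zhu et al., 2017), is to match the distribution of the translated samples to that of the other domain. This does not determine the translation, which can be composed with any measure-preserving automorphism (Galanti et al., 2018; Moriakov et al., 2020).

Shrestha and Fu (2024) proposed to match several conditional distributions, indexed by an auxiliary variable. Their main theorem gives identifiability under a *sufficiently diverse condition* (SDC). Botvinick-Greenhouse and Yang (2026) later showed that $2d+2$ generic pairs of densities determine a diffeomorphism between compact $d$-manifolds.

**Challenge - The Distributions Rarely Match.** Both results assume that the true translation is invertible and maps each listed distribution exactly onto a known partner. Separately collected datasets violate this in three ways. One content comes in many styles. Annotators use different categories and make different mistakes. Content that is common in one dataset is rare or absent in the other. Shrestha and Fu leave the first issue open and study noisy labels only experimentally. Under the last two, the true translation need not solve the matching problem at all.

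**Contributions.** We establish identifiability when no distribution in one domain has to match any distribution in the other.

- **Identifiability with a Sharp Threshold.** We give a criterion whose solutions are exactly the content-preserving translations, once the label sets share $d+2$ dimensions (Theorem 1). This holds with probability one after an arbitrarily small random perturbation of the class densities, simultaneously for all label noise, styles and sampling biases in the model. With $d+1$ labels, identifiability fails for every smooth choice of class densities (Proposition 2).
- **Exact Finite-Sample Rates.** For smooth, possibly many-to-one translations, we prove upper and lower bounds that agree up to constants (Theorem 2). Not knowing the relation between the labels costs only a constant factor.

**Notation.** We write $[w]=w/(\mathbf 1^\top w)$ for a normalized vector, $\mathbb Rw$ for its span, and $|\cdot|$ for Euclidean and operator norms. The law of $x$ is $\mathbb P_x$, and $\ll$ denotes absolute continuity. See also Appendix A.

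## 2 Preliminaries

Content lies in a compact set $\mathcal Z\subset\mathbb R^{d_0}$ that can be covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$. Thus the integer $d\ge1$ bounds the intrinsic dimension. Fix an atomless probability measure $\mu$ on $\mathcal Z$. There are $K$ hidden classes, with unnormalized $\mu$-densities $p=(p_1,\dots,p_K):\mathcal Z\to(0,\infty)^K$.

The domains $\mathcal X,\mathcal Y$ are standard Borel spaces. We observe $(x,u)$ and, separately, $(y,v)$, with labels $u\in\{1,\dots,I\}$ and $v\in\{1,\dots,J\}$. The *posteriors* are the vectors $\eta(x)=\Pr(u=\cdot\mid x)$ and $\zeta(y)=\Pr(v=\cdot\mid y)$.

**Assumption 1.** There are measurable content maps $c_x:\mathcal X\to\mathcal Z$, $c_y:\mathcal Y\to\mathcal Z$ and nonzero nonnegative matrices $A\in\mathbb R^{I\times K}$, $B\in\mathbb R^{J\times K}$ such that
$$\eta(x)=[A\,p(c_x(x))],\qquad \zeta(y)=[B\,p(c_y(y))].\tag{1}$$
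The laws of $c_x(x)$ and $c_y(y)$ are absolutely continuous with respect to $\mu$ and are not mutually singular.

Model (1) arises as follows. In each domain, a class and a label are drawn from an arbitrary joint law. The content is drawn given the class, and the sample is drawn given the content. The sample is then kept with a probability that may depend on it in any way. The learner knows $d$, but none of $p,K,A,B,c_x,c_y$.

The *shared rank* is the dimension of the intersection of the row spaces of $A$ and $B$. A *translation* is a probability measure $\gamma$ on $\mathcal X\times\mathcal Y$ whose marginals satisfy $\gamma_x\ll\mathbb P_x$ and $\gamma_y\ll\mathbb P_y$. This includes deterministic maps, random maps, and maps defined on part of a domain. It is *content-preserving* if $c_x(x)=c_y(y)$ holds $\gamma$-almost surely.

**Definition 1 (Identifiability).** A criterion identifies the translation if its optimal translations are exactly the content-preserving ones.

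**Diversified Distribution Matching.** The setting of Shrestha and Fu (2024) corresponds to $\mathcal Z=\mathcal X$, $c_x=\mathrm{id}$, $A=B=\mathrm{Id}$, equal content laws, and a homeomorphism $c_y=f^\star$ with inverse $g^\star$. By their Lemma 1, an optimal solution of their loss satisfies
$$\widehat f_{\#}\mathbb P_{y|v=i}=\mathbb P_{x|u=i}\ \text{ for all } i,\qquad \widehat g=\widehat f^{-1}\ \text{ a.e.}\tag{2}$$
Their Theorem 1 deduces $\widehat f=f^\star$ and $\widehat g=g^\star$ from the SDC. The SDC asks that any two disjoint, nonempty, connected open sets receive different masses from some $\mathbb P_{x|u=i}$. We need a different notion of diversity, for the following reason.

**Proposition 1.** Suppose that $\mathcal X\subset\mathbb R^d$ has nonempty interior, $d\ge2$, and the finitely many $\mathbb P_{x|u=i}$ have Lebesgue densities. Then the SDC fails.

## 3 Identifiable UDT via Projective Posterior Matching

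**Intuition - The Shape of the Posterior.** Style and sampling bias do not change the posterior at a given content. A change of labels acts on it by a projective map. With $d+2$ labels, the posteriors trace out a $d$-dimensional surface in a simplex of dimension $d+1$. A generic surface should be rigid, in the sense that no projective map carries one piece of it onto another. Aligning the surfaces of the two domains then reveals which contents agree.

**Proposed Loss Function.** We minimize over translations $\gamma$ and matrices $M\in\mathbb R^{(d+2)\times I}$, $N\in\mathbb R^{(d+2)\times J}$:
$$\min_{\gamma,M,N}\ \mathbb E_\gamma\,\mathrm{dist}^2\big(N\zeta(y),\ \mathbb R\,M\eta(x)\big)\quad\text{s.t.}\quad \mathbb E_{\mathbb P_y}\big[N\zeta(y)\zeta(y)^\top N^\top\big]=\mathrm{Id}.\tag{3}$$
The criterion depends only on the two observed laws. The constraint, borrowed from canonical correlation analysis, excludes collapsed solutions.

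**Lemma 1.** Suppose that Assumption 1 holds with shared rank at least $d+2$, and that $\mu\{w^\top p=0\}=0$ for all $w\neq0$. Then content-preserving translations exist, and each attains the value zero in (3).

**Identifiability Characterization.** To exclude other solutions we use the following condition.

**Definition 2 (Projective Diversity).** The map $p$ is *projectively diverse* if:

- **(P1)** For all $F,G\in\mathbb R^{(d+2)\times K}$ with $\operatorname{rank}G=d+2$, the set $\{z: Gp(z)\in\mathbb R\,Fp(z')\text{ for some }z'\ne z\}$ is $\mu$-null.
- **(P2)** For all $w\neq0$, the set $\{z:w^\top p(z)=0\}$ is $\mu$-null.

This condition is generic. Start from any positive Lipschitz functions $p_1^0,\dots,p_K^0$, with $K\ge d+2$, and put
$$p_k=p_k^0\exp(\Theta_k).\tag{4}$$
Here the $\Theta_k$ are random polynomials on $\mathbb R^{d_0}$ of degree at most $5K^2$. Their coefficients have any joint Lebesgue density, which may be concentrated arbitrarily close to zero.

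**Theorem 1 (Identifiability).** With probability one, $p$ in (4) is projectively diverse. For every projectively diverse $p$, and every instance of Assumption 1 with shared rank at least $d+2$, criterion (3) identifies the translation.

In particular, suppose that $c_x=\mathrm{id}$, $c_y=f^\star$ and $f^\star_\#\mathbb P_y\ll\mathbb P_x$. Then every measurable $\widehat f$ for which the law of $(\widehat f(y),y)$ is optimal equals $f^\star$ a.e. In the setting of Shrestha and Fu with $I\geq d+2$, every solution of (2) equals $(f^\star,g^\star)$ a.e.

The exceptional null set does not depend on $A$, $B$, the content maps or the content laws. These may therefore be chosen adversarially after $p$ is drawn. The threshold is sharp.

**Proposition 2.** Let $\mathcal Z=[0,1]^d$ with Lebesgue measure. Take any smooth positive $p$, any $A$, and any $B$ with $J\le d+1$ rows. There are two instances of Assumption 1, with the same $p$, $A$ and $c_x=\mathrm{id}$, that generate the same observed laws. Their maps $c_y$ are smooth embeddings that differ at every point, and their label matrices are $B$ and $\Lambda B$ for a positive diagonal $\Lambda$.

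Taking $A=\mathrm{Id}$ and $\operatorname{rank}B=d+1$ shows that no criterion can replace $d+2$ by $d+1$ in Theorem 1.

**Towards Identifiability from Finite Samples.** Suppose now that we have $n$ independent samples from each domain.

**Assumption 2.** In Assumption 1, $\mathcal X=\mathcal Z=[0,1]^d$ with Lebesgue measure, $c_x=\mathrm{id}$, $\mathcal Y=[0,1]^D$ with $D\ge d$, and $c_y=f^\star$. Moreover $I=J=K\ge d+2$, the matrices $A,B$ are invertible, and $p^0$ in (4) is smooth and positive on $\mathbb R^d$.

Then $\zeta=[H\,\eta\circ f^\star]$ with the unknown matrix $H=BA^{-1}$. Fix $\eta$, a Hölder exponent $\beta>1$ and a constant $L$. Let $\mathcal M$ be the class of models in which:

- $x$ and $y$ have arbitrary measurable densities with values in $[1/L,L]$;
- $|H|,|H^{-1}|\le L$, and the entries of $H\eta$ are at least $1/L$ on $\mathcal X$;
- $f^\star$ belongs to the set $\mathcal F$ of maps $f:\mathcal Y\to\mathcal X$ with $\|f\|_\beta\le L$ whose Jacobian has $d$-th singular value at least $1/L$ everywhere.

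The minimax risk is
$$\mathcal R_{n,q}=\inf_{\widehat f}\sup_{\mathcal M}\big(\mathbb E\|\widehat f-f^\star\|_{L^q(\mathcal Y)}^q\big)^{1/q}.$$
It is governed by the sensitivity of the labels to content. Define
$$\sigma(x)=\min_{|e|=1}|\nabla\eta(x)e|,\qquad t_n=n^{-\frac1{2\beta+D+2}},\qquad \delta_n(x)=\big(n(\sigma(x)+t_n)^2\big)^{-\frac{\beta}{2\beta+D}}.$$

**Theorem 2 (Exact Minimax Risk).** Under Assumption 2, the following holds with probability one over $\Theta$, for all sufficiently large $L$. There is an estimator, using only the samples, $\beta$ and $L$, such that for every $1\le q<\infty$, all large $n$, all models in $\mathcal M$ and all $y\in\mathcal Y$,
$$\big(\mathbb E|\widehat f(y)-f^\star(y)|^q\big)^{1/q}\le C\,\delta_n(f^\star(y)).\tag{5}$$
Moreover, $\mathcal R_{n,q}\asymp\|\delta_n\|_{L^q(\mathcal X)}$.

If $\sigma$ has no zero on $\mathcal X$, which is the case when $I>2d$, this risk is of order $n^{-\beta/(2\beta+D)}$. Otherwise, with $\kappa=I-d$ and $q_c=\kappa\big(1+\frac D{2\beta}\big)$,
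$$\mathcal R_{n,q}\asymp\begin{cases}n^{-\beta/(2\beta+D)},&q<q_c,\\ n^{-\beta/(2\beta+D)}(\log n)^{1/q},&q=q_c,\\ n^{-(\beta+\kappa/q)/(2\beta+D+2)},&q>q_c.\end{cases}\tag{6}$$
The lower bound holds even if $\eta$, $H$ and both densities are known. Constants may depend on $\eta,\beta,L,q$ and the dimensions.

Since $\kappa\ge2$, we always have $q_c>2$. In mean square, unpaired data with unrelated label names therefore give the rate of regression from noisy pairs (Stone, 1982), with no logarithmic loss. The slower regime does occur: if $I\le2d$ and $\Theta$ has full support, then $\sigma$ has zeros with positive probability.

## 4 Related Works

The closest results are those of Shrestha and Fu (2024), their flow-based version (Shrestha and Fu, 2025a), and Botvinick-Greenhouse and Yang (2026). All three use exactly matched pairs of distributions. Other routes restrict the map. Shrestha et al. (2026) use a sparse Jacobian and one aligned pair. Syrota et al. (2026) use isometry and prove consistency without a rate. Content-style models allow many-to-many translation, but assume a common content distribution (Shrestha and Fu, 2025b; Timilsina et al., 2026).

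Finite-sample analyses of CycleGAN bound its matching and reconstruction errors (Chakrabarty and Das, 2022; Sun et al., 2024). Hütter and Rigollet (2021) give minimax rates when the map is known to be an optimal transport map.

Several ingredients come from earlier work. The invariance of density ratios is used by Hyvärinen et al. (2019), Xi and Bloem-Reddy (2023), and Botvinick-Greenhouse and Yang (2026). Unknown mixtures of classes appear as models of noisy labels (Katz-Samuels et al., 2019) and of unlabeled datasets (Roberts et al., 2022). Timilsina et al. (2024) extract shared linear components from unpaired data. Polynomial perturbations follow Sauer et al. (1991). Barański et al. (2020) showed that more than $d$ generic coordinates give injectivity almost everywhere. Property (P1) is a statement of that kind, made uniform over all pairs of linear images of $p$. Local polynomial regression and Assouad's method are classical (Tsybakov, 2009).

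## 5 Worked Examples

**Noisy and Unaligned Labels.** Each domain annotates the same $K\ge d+2$ classes, with its own class proportions, label names and invertible confusion matrix. The shared rank is $K$, so Theorem 1 applies at any noise level.

**Private Classes.** Each domain contains and labels a subset of the classes. It suffices that $d+2$ classes occur in both. The learner need not know which.

**No Annotation.** Each domain consists of unlabeled batches, such as data from different sites, with unknown class proportions. Let $u$ and $v$ be the batch indices. Theorem 1 applies once $\operatorname{rank}A+\operatorname{rank}B\ge K+d+2$, even if no batch resembles any batch of the other domain.

**A Non-Generic Failure.** For Gaussian classes with a common covariance, $p(z+\tau)$ is proportional to $\Lambda_\tau p(z)$ with $\Lambda_\tau$ diagonal. A shift of content then looks like a change of class proportions, for every $K$. Some diversity condition is therefore necessary.

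## 6 Conclusion

Translation identifiability does not require matched distributions. For generic class densities, a shared rank of $d+2$ suffices despite unknown styles, label relations and sampling biases, and no smaller number does. In the smooth case, the minimax risk is determined by the smallest singular value of the Jacobian of the posterior.

**Limitations.** Labels must depend on a sample only through its content, and the class densities must be positive. Proposition 2 concerns the enlarged model and says nothing about how few exactly matched pairs suffice. Theorem 2 needs an invertible label relation and known smoothness. Its estimator is not claimed to be computationally efficient, and we report no experiments.

# Supplementary Material

## A Preliminaries

### A.1 Notation

The constants $c,C>0$ may change between occurrences, and $\asymp$ means equality up to such constants. Jacobians are written $\nabla$. Put $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. The closed $t$-neighborhood of $\mathcal X$ is $\mathcal X_t$. A matrix is *scalar* if it is a multiple of $\mathrm{Id}$.

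### A.2 Standard Results

**Analytic functions.** A real-analytic function on a Euclidean space is identically zero or vanishes only on a null set.

**Transversality** (Guillemin and Pollack, 1974, §2.3). If a smooth map $(x,\theta)\mapsto\psi(x,\theta)$ is a submersion, then for almost every $\theta$, the map $\psi(\cdot,\theta)$ is transversal to a given submanifold of the target.

**Assouad's bound** (the argument of Tsybakov, 2009, §2.7). Let models with targets $f_\omega$ be indexed by binary vectors $\omega$. Suppose that on disjoint sets $Q_j$, the restriction of $f_\omega$ depends only on $\omega_j$, and its two versions are at $L^q(Q_j)$-distance $a_j$. If changing one coordinate of $\omega$ changes the law of the data by at most $1/2$ in Kullback–Leibler divergence, then every estimator satisfies
$$\max_\omega\mathbb E\|\widehat f-f_\omega\|_q^q\ge2^{-q-1}\textstyle\sum_ja_j^q.$$

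## B Proof of Lemmas and Propositions

**Proof of Proposition 1.** Take an open cube $Q\subset\mathcal X$. Let $\varphi$ be the vector of conditional densities, and $V$ the smallest subspace containing $\varphi(x)$ for almost every $x\in Q$. The case $V=\{0\}$ is trivial. Otherwise, choose successively Lebesgue points $a_1,\dots,a_s\in Q$ with distinct first coordinates such that the $\varphi(a_j)$ form a basis of $V$.

Cut the open cube of half-side $h$ centered at $a_j$ by the hyperplane $x_d=a_{j,d}+\tau_jh$, where $|\tau_j|\le1/2$. As $h\to0$, the integral of $\varphi$ over the lower part minus that over the upper part is $(2h)^d(\tau_j\varphi(a_j)+o(1))$, uniformly in $\tau$.

Join the lower parts by thin vertical tubes to a thin slab along the floor of $Q$. Join the upper parts likewise to the ceiling. For small $h$, the cubes have disjoint projections on the first axis, so we obtain two disjoint connected open sets. The added pieces do not depend on $\tau$ and can be given mass $o(h^d)$.

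The difference of the two mass vectors lies in $V$. In the chosen basis it equals $(2h)^d(\tau+e(\tau))$, with $e$ continuous and uniformly $o(1)$. Brouwer's theorem gives a fixed point of $-e$, at which all masses agree. ∎

**Proof of Lemma 1.** Draw $z$ from the normalized minimum of the two content laws. Then draw $x$ and $y$ from their conditional laws given content $z$. This is a content-preserving translation.

Choose $M,N$ such that $MA=NB$ has rank $d+2$. By the hypothesis on hyperplanes, $\Sigma=\mathbb E[N\zeta\zeta^\top N^\top]$ is positive definite. Multiplying both matrices by $\Sigma^{-1/2}$ gives a feasible pair. By (1), $N\zeta(y)$ is a multiple of $M\eta(x)$ whenever the contents agree. ∎

**Proof of Proposition 2.** Let $\Phi=[Bp]$. We find a closed ball $U\subset\mathcal Z$, a matrix $\Lambda$, and a smooth embedding $h:U\to\mathcal Z$ without fixed points such that $[\Lambda\Phi(h(z))]=\Phi(z)$.

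Suppose that $\nabla\Phi$ has rank $d$ at an interior point. Then $J=d+1$, and near that point $\Phi$ is a diffeomorphism onto an open subset of the open simplex. Take a small ball $U$ there, a non-scalar diagonal $\Lambda$ close to $\mathrm{Id}$, and $h=\Phi^{-1}\circ[\Lambda^{-1}\Phi]$. There are no fixed points, since $\Lambda$ has no eigenvector with all entries positive.

Otherwise, apply the constant rank theorem where the rank is maximal. It gives local coordinates in which $\Phi$ does not depend on the last coordinate. Let $h$ be a small shift of that coordinate, and let $\Lambda=\mathrm{Id}$.

In both cases, let $x$ be uniform on $\mathcal Z$ and $y$ uniform on $U$. The choices $(c_y,B)=(\mathrm{id},B)$ and $(h,\Lambda B)$ give the same posterior $\zeta=\Phi$. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1

**Proof Idea.** A false match at a given point imposes $d+2$ equations on $d+1$ unknowns, namely the partner and a scale. The matrices supply only finitely many further unknowns, so they cannot produce false matches at too many given points.

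**Proof.** Put $m=d+2$ and $R=2mK+1$. Call a tuple of distinct points $z_1,\dots,z_R$ *bad for $\Theta$* if there are $F,G\in\mathbb R^{m\times K}$ with $\operatorname{rank}G=m$, scalars $\lambda_i$, and points $z_i'\in\mathcal Z\setminus\{z_1,\dots,z_R\}$ such that
$$Gp(z_i)-\lambda_iFp(z_i')=0,\qquad i=1,\dots,R.\tag{7}$$
The set of bad pairs of a tuple and a $\Theta$ is a projection of a $\sigma$-compact set, hence measurable. The same applies to the set in (P1).

*Step 1: a fixed tuple is bad only for a null set of $\Theta$.* Treat $w_i=p^0(z_i')$ as a separate variable. The left sides of (7) then define a smooth map of $\Theta$ and $\xi=(F,G,(\lambda_i,z_i',w_i)_i)$ into $\mathbb R^{mR}$.

Its derivative in $\Theta$ is onto. Indeed, polynomials of degree $2R-1\le5K^2$ can vanish at all $z_i'$ and take arbitrary values $b_i\in\mathbb R^K$ at the $z_i$. The derivative in such a direction is $(G\operatorname{diag}(p(z_i))b_i)_i$, which is arbitrary.

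By the implicit function theorem, near each solution, $mR$ coordinates of $\Theta$ are a smooth function of $\xi$ and the other coordinates. Each $(z_i',w_i)$ lies on the graph of the Lipschitz map $p^0$ over $\mathcal Z$. A bounded set of admissible $\xi$ is therefore covered by $O(r^{-a})$ balls of radius $r$, where
$$a=2mK+(d+1)R=mR-1.$$
Its Lipschitz images in $\mathbb R^{mR}$ are null. Fubini's theorem over the other coordinates, and a countable cover of the solution set, prove the claim.

*Step 2: (P1).* Since $\mu$ is atomless, almost every tuple has distinct entries. By Step 1 and Fubini's theorem, for almost every $\Theta$ the bad tuples form a $\mu^R$-null set. Fix such a $\Theta$. Suppose that for some $F,G$ the set in (P1) has positive measure. Then it contains $3R$ distinct points $z_i$ of which no $R$ form a bad tuple.

Choose a partner $z_i'\neq z_i$ for each, and join $i$ to $j$ if $z_i'=z_j$. Every subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. Repeatedly selecting such a vertex and deleting it with its neighbors gives an independent set of size $R$. These points form a bad tuple, a contradiction.

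*Step 3: (P2).* For distinct $z_1,\dots,z_K$, the determinant of $(p(z_1),\dots,p(z_K))$ is analytic in $\Theta$. By interpolation it is not identically zero. For almost every $\Theta$ it is thus nonzero for $\mu^K$-almost every tuple. No set of positive measure can then be mapped into a hyperplane.

*Step 4: identifiability.* Let $p$ be projectively diverse. By Lemma 1, the optimal value of (3) is zero and every content-preserving translation is optimal. Conversely, let $(\gamma,M,N)$ be optimal, and put $G=NB$ and $F=MA$. The constraint forces $\operatorname{rank}G=d+2$. Zero loss gives
$$Gp(c_y(y))\in\mathbb R\,Fp(c_x(x))\qquad\gamma\text{-a.s.}$$
Under $\gamma$, the law of $c_y(y)$ is absolutely continuous with respect to $\mu$. Hence (P1) gives $c_x(x)=c_y(y)$ almost surely. The statement about $\widehat f$ is a special case.

Finally, in the setting of Shrestha and Fu, (2) says that $(\widehat f(y),v)$ has the law of $(x,u)$ and that $y$ is a function of $\widehat f(y)$. Thus $\zeta=\eta\circ\widehat f$ a.e., and any feasible $N$ gives zero loss with $M=N$. So $\widehat f=f^\star$, and then $\widehat g=g^\star$, a.e. ∎

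### C.2 Proof of Theorem 2

**Proof Idea.** A local polynomial estimate of $\zeta$ has bias $h^\beta$ along the posterior surface, but only $h^{\beta+1}$ across it. The surface, and hence $H$ up to scale, can therefore be estimated faster than $\zeta$. Inverting $\eta$ then amplifies the noise by $1/\sigma$ without amplifying the main bias. Near the zeros of $\sigma$ we extrapolate.

#### Geometry of the posterior

Let $V(x)=\operatorname{span}\{\eta(x),\partial_1\eta(x),\dots,\partial_d\eta(x)\}$.

**Lemma 2.** With probability one:

- **(a)** If a matrix $E$ satisfies $E\eta(x)\in V(x)$ on a set of positive measure in $\mathcal X$, then $E$ is scalar.
- **(b)** Every ball of radius $r$ in $\mathcal X$ contains a point with $\sigma\ge cr$.
- **(c)** Either $\sigma>0$ on $\mathcal X$, or $\operatorname{vol}\{x\in\mathcal X:\sigma(x)\le s\}\asymp s^\kappa$ for small $s$. The first case holds if $I>2d$.

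**Proof.** (a) Conjugating by $A$, we may replace $\eta$ by $p$. Fix $K^2-1$ distinct points $x_i$ and consider the linear system
$$p(x_i)\wedge\partial_1p(x_i)\wedge\dots\wedge\partial_dp(x_i)\wedge Ep(x_i)=0\quad\text{for all }i.$$
Hermite interpolation of degree at most $2K^2$ lets $\Theta$ prescribe arbitrary positive values and arbitrary first derivatives of $p$ at these points.

Take $K+1$ positive vectors, any $K$ of which are independent. Use each as the value at $K-1$ points. Choose the derivatives there so that the $K-1$ spans have dimension $d+1$ and intersect only in the line of that vector. This is possible because $d+1\le K-1$. Every solution $E$ then has all $K+1$ vectors as eigenvectors, so it is scalar.

Thus some minor of order $K^2-1$ of the system is a nonzero analytic function of $\Theta$. By Fubini's theorem, for almost every $\Theta$ and almost every tuple, the only solutions are scalar. This gives (a).

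For (b) and (c), let $\Psi=(\log(p_k/p_K))_{k<K}$. On $\mathcal X$ we have $\sigma\asymp\sigma_{\min}(\nabla\Psi)$. The linear coefficients of $\Theta$ shift $\nabla\Psi$ by an arbitrary matrix. So, almost surely, $\nabla\Psi$ and its restrictions to the faces of $\mathcal X$ are transversal to each manifold of matrices of rank $d-j$, $j\ge1$. Its codimension is $j(\kappa-1+j)\ge\kappa$, so there are no zeros if $\kappa>d$.

Near a point $x_*$ of rank $d-j$, eliminate an invertible block of order $d-j$. The Schur complement $S(x)$ has size $(\kappa-1+j)\times j$ and satisfies $S(x_*)=0$ and $\sigma\asymp\sigma_{\min}(S)$. Transversality says that $S$ is a submersion at $x_*$.

(b) For $w$ near $x_*$, write $S(w)=OP$, where $O$ has orthonormal columns and $P\succeq0$. Choose $e$ with $|e|\le C$ and $\nabla S(x_*)e=O$. In a small enough neighborhood,
$$|S(w+se)-O(P+s\,\mathrm{Id})|\le s/2,$$
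so $\sigma(w+se)\ge cs$. Near points with $\sigma>0$ the claim is immediate. Compactness gives a uniform constant.

(c) The least distance from a column of $S$ to the span of the other columns lies between $\sigma_{\min}(S)$ and $\sqrt j\,\sigma_{\min}(S)$. For almost every choice of the other columns, that span has codimension $\kappa$. In a fixed small neighborhood of $0$, the matrices with $\sigma_{\min}\le s$ therefore have volume $\asymp s^\kappa$. Submersion coordinates transfer this estimate to a neighborhood of $x_*$.

Compactness gives the upper bound, and any interior zero gives the lower bound. If $x_*$ lies in a face, then $S$ restricted to that face is a submersion. The implicit function theorem then gives interior zeros nearby. ∎

For $\kappa\le d$, the map $(x_1,\dots,x_{d-1},x_dx_1,\dots,x_dx_{\kappa-1},x_d^2)$ has a transversal zero at the origin. Some $\Theta$ gives $\Psi$ this 2-jet at an interior point, and the zero survives small changes of $\Theta$. This proves the remark after Theorem 2.

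Fix a $\Theta$ for which Lemma 2 and (P1) hold. Applying (P1) to the first $d+2$ coordinates gives, for every invertible $W$ and almost every $x\in\mathcal X$,
$$W\eta(x)\in\mathbb R\,\eta(x'),\ x'\in\mathcal X\quad\Longrightarrow\quad x'=x.\tag{8}$$

The class $\mathcal F$ is compact in $C^1$. Near any point, adding $D-d$ linear coordinates to $f\in\mathcal F$ gives a bi-Lipschitz chart with uniform radius and constants. Together with Lemma 2(b), this yields two properties:

- **(F1)** $\operatorname{vol}f^{-1}(U)\le C\operatorname{vol}U$ for every Borel set $U$.
- **(F2)** Every cube of side $r$ in $\mathcal Y$ contains a point $y$ with $\sigma(f(y))\ge cr$.

Let $\mathcal C_t=\bigcup_{x\in\mathcal X_t}\mathbb R\,\eta(x)$.

**Lemma 3.** There are $c,t_0>0$ with the following property. If $t\le t_0$, $f\in\mathcal F$, $x^\circ$ is measurable with $|x^\circ-f|\le t$, and $|W|,|W^{-1}|\le L^2$, then
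$$\int_{\mathcal Y}\mathrm{dist}\big(W\eta(x^\circ(y)),\mathcal C_t\big)\,dy\ge c\,\mathrm{dist}(W,\mathbb R\,\mathrm{Id}).$$

**Proof.** Otherwise there are counterexamples with $c=1/j$ and $t_j\to0$. Pass to a subsequence with $f_j\to f\in\mathcal F$ and $W_j\to W$. In the limit, $W\eta(f(y))\in\mathcal C_0$ for almost every $y$. By (8) and (F1), $W\eta(x)\in\mathbb R\,\eta(x)$ on a set of positive measure. Lemma 2(a) shows that $W$ is scalar.

We can thus write $W_j=\alpha_j(\mathrm{Id}+\tau_jE_j)$, where $|\alpha_j|\asymp1$, $0<\tau_j\to0$, and $E_j$ is traceless of norm one. We may assume $E_j\to E$. The integrals are $o(\tau_j)$.

For almost every $y$, the point $x=f(y)$ is interior, has $\sigma(x)>0$, and satisfies (8) with $W=\mathrm{Id}$. For small $t$, the set $\mathcal C_t$ then coincides near $\eta(x)$ with a fixed smooth manifold whose tangent space is $V(x)$. The points $\eta(x_j^\circ(y))$ lie on this manifold and converge to $\eta(x)$. Hence
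$$\tau_j^{-1}\mathrm{dist}\big((\mathrm{Id}+\tau_jE_j)\eta(x_j^\circ(y)),\mathcal C_{t_j}\big)\to\mathrm{dist}(E\eta(x),V(x)).$$
By Fatou's lemma the limit vanishes for almost every $y$. By (F1) and Lemma 2(a), $E$ is scalar. But $E$ is traceless and has norm one. ∎

#### The estimator

Let $t$ be the largest power of $1/2$ not exceeding $t_n$, and let $\rho=t/\log n$. Note that $(nt^D)^{-1/2}\asymp t^{\beta+1}$.

1. **Posteriors.** Fit the one-hot labels by least squares with polynomials of degree $\ell+2$ on each dyadic cube. In $\mathcal Y$, side $h$ gives $\widehat\zeta_h$. In $\mathcal X$, side $h_x\asymp t^{(2\beta+3)/(2\beta+4)}$ gives $\widehat\eta$. Extend $\widehat\eta$ to $\mathcal X_t$ using the polynomial of a nearest cube.

2. **Labels.** Choose $\widehat N$ with $|\widehat N|,|\widehat N^{-1}|\le L$ to minimize
$$\int_{\mathcal Y}\mathrm{dist}\Big(\widehat N\widehat\zeta_t(y),\bigcup_{x\in\mathcal X_t}\mathbb R\,\widehat\eta(x)\Big)dy.$$
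Put $\xi_h=[\widehat N\widehat\zeta_h]$.

3. **Initial map.** Choose $\widetilde f\in\mathcal F$ such that for every $y$, some $x$ with $|x-\widetilde f(y)|\le\rho$ satisfies $|\widehat\eta(x)-\xi_t(y)|\le t^2$. Put $\widehat\sigma(y)=\sigma_{\min}(\nabla\widehat\eta(\widetilde f(y)))$.

4. **Refinement at $y_0$.** Let $h$ be the largest power of $1/2$ not exceeding $t$ or $(n(\widehat\sigma(y_0)+t)^2)^{-1/(2\beta+D)}$. Let $Q\ni y_0$ be the dyadic cube of side $h$, and let $Q^+=\{y\in Q:\widehat\sigma(y)\ge\frac12\sup_Q\widehat\sigma\}$. For $y\in Q^+$, let $\widehat x(y)$ minimize $|\widehat\eta(x)-\xi_h(y)|$ over $|x-\widetilde f(y)|\le9\rho$. Project $\widehat x$ in $L^2(Q^+)$ onto polynomials of degree $\ell$, evaluate at $y_0$, and let $\widehat f(y_0)$ be the nearest point of $\mathcal X$.

Choices are made measurably, and minimizations may be solved to within $1/n$. If a step is undefined, the output is a fixed point of $\mathcal X$.

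#### Upper bound

Write $f=f^\star$ and $\Phi=[H\eta]$. The derivatives of $\Phi$ are bounded near $\mathcal X$, uniformly over $\mathcal M$. All estimates below are uniform over $\mathcal M$ and hold for large $n$.

*Step 1: posteriors.* Consider dyadic $h$ with $n^{-1/(2\beta+D)}/\log n\le h\le t$. There are polynomially many cubes, each with expected count at least $n^c$. By Bernstein's inequality, outside an event of probability smaller than any power of $1/n$, each cube contains at most $Cnh^D$ samples, and its Gram matrix of rescaled monomials is at least $cnh^D\,\mathrm{Id}$.

Then $\widehat\zeta_h(y)=\sum_jw_j(y)e_{v_j}$, where $e_{v_j}$ is the one-hot label. The weights vanish outside the cube of $y$, reproduce polynomials of degree $\ell+2$, and satisfy $|w_j|\le C/(nh^D)$. Let
$$\nu_h(y)=\textstyle\sum_jw_j(y)(e_{v_j}-\zeta(y_j)).$$
Apply Hoeffding's inequality, given the $y_j$, to the coefficients of the polynomials $\nu_h$. We obtain an event $\Omega$, whose complement has probability smaller than any power of $1/n$, such that
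$$\mathbb E\big[|\nu_h(y)|^q\mathbf 1_\Omega\big]\le C(nh^D)^{-q/2},\qquad \sup_y|\nu_h(y)|\le\frac{\log n}{\sqrt{nh^D}}\ \text{ on }\Omega.\tag{9}$$

Include in $\Omega$ the corresponding event for the $x$-sample. On $\mathcal X_t$ it gives
$$|\widehat\eta-\eta|+h_x|\nabla\widehat\eta-\nabla\eta|\le C\Big(h_x^{\beta+2}+\frac{\log n}{\sqrt{nh_x^d}}\Big)\le t^{\beta+1}.\tag{10}$$
The error of $\widehat f$ is bounded, so we may work on $\Omega$.

Let $T$ be the Taylor polynomial of $f$ of degree $\ell$ at $y$, and put $r_j=f(y_j)-T(y_j)$. In the cube of $y$ we have $|r_j|\le Ch^\beta$ and
$$\zeta(y_j)=\Phi(T(y_j))+\nabla\Phi(f(y))\,r_j+O(h^{\beta+1}).$$
The weights reproduce the smooth function $\Phi\circ T$ up to $O(h^{\beta+1})$. Set $x_h^\circ(y)=f(y)+\sum_jw_j(y)r_j$. Since $2\beta\ge\beta+1$,
$$|x_h^\circ-f|\le Ch^\beta,\qquad\widehat\zeta_h=\Phi(x_h^\circ)+\nu_h+O(h^{\beta+1}).\tag{11}$$

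*Step 2: labels.* Let $\varepsilon=t^{\beta+1}+\int_{\mathcal Y}|\nu_t|$. By (10) and (11), the objective in step 2 of the estimator is at most $C\varepsilon$ at $H^{-1}$, and hence at $\widehat N$. Using (10) and (11) again, $W=\widehat NH$ satisfies
$$\int_{\mathcal Y}\mathrm{dist}(W\eta(x_t^\circ),\mathcal C_t)\le C\varepsilon.$$
Lemma 3 gives $W=\alpha(\mathrm{Id}+O(\varepsilon))$ with $|\alpha|\asymp1$. Both $\varepsilon$ and $\nu_h$ are $o(1)$ on $\Omega$, so normalizing yields
$$|\xi_h-\eta(x_h^\circ)|\le C(\varepsilon+|\nu_h|).\tag{12}$$

*Step 3: the initial map.* For $h=t$, the right side of (12) is $O(t^{\beta+1}\log n)=o(t^2)$. Also $|x_t^\circ-f|=o(\rho)$. So $f$ is feasible in step 3 of the estimator. For any feasible $\widetilde f$ and every $y$, there is an $x$ with
$$|x-\widetilde f(y)|\le\rho,\qquad|\eta(x)-\eta(x_t^\circ(y))|\le2t^2.\tag{13}$$

Let $\Delta=\|\widetilde f-f\|_\infty$. By (13), $\|\eta\circ\widetilde f-\eta\circ f\|_\infty\to0$. By (8) and (F1), the continuous map $f\mapsto\eta\circ f$ is injective on the compact set $\mathcal F$. Hence $\Delta\to0$ uniformly.

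We claim that $\Delta\le8\rho$. Suppose not. Taylor's formula and equivalence of polynomial norms on cubes of side $\Delta^{1/\beta}$ give $|\nabla(\widetilde f-f)|\le C\Delta^{1-1/\beta}$. So $|\widetilde f-f|\ge\Delta/2$ on some cube of side $c\Delta^{1/\beta}$. By (F2), this cube contains a $y$ with $\sigma(f(y))\ge c\Delta^{1/\beta}$.

At this $y$, the points $x$ and $x_t^\circ(y)$ in (13) are at least $\Delta/4$ apart, and both are within $2\Delta$ of $f(y)$. Therefore
$$2t^2\ge(c\Delta^{1/\beta}-C\Delta)\,\Delta/4.$$
Since $\beta>1$ and $\Delta\to0$, this gives $\Delta\le Ct^{2\beta/(\beta+1)}=o(\rho)$, a contradiction. The claim and (10) imply $\|\widehat\sigma-\sigma\circ f\|_\infty=o(t)$.

*Step 4: refinement.* Put $s=\sigma(f(y_0))+t$ and $\delta=\delta_n(f(y_0))$. Since $\widehat\sigma(y_0)+t\asymp s$, the selected $h$ belongs to a deterministic set of boundedly many values. All of them satisfy
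$$h\le t,\qquad h^\beta\asymp\delta,\qquad(nh^D)^{-1/2}\asymp s\delta.$$

We have $\sup_Q\sigma\circ f\ge cs$. This is clear if $\sigma(f(y_0))\ge t$. Otherwise $h\asymp t\asymp s$, and (F2) applies. It follows that $\sigma\circ f\ge cs$ on $Q^+$. Since $\sigma\circ f$ is Lipschitz and $h\le s$, the set $Q^+$ contains a cube of side $ch$.

For $y\in Q^+$, the point $x_h^\circ(y)$ is feasible in the definition of $\widehat x(y)$. By (10) and (12),
$$|\eta(\widehat x(y))-\eta(x_h^\circ(y))|\le C(\varepsilon+|\nu_h(y)|).$$
Both points are within $17\rho=o(s)$ of $f(y)$. On that ball, $|\eta(x)-\eta(x')|\ge cs|x-x'|$. Hence
$$|\widehat x(y)-f(y)|\le Ch^\beta+C(\varepsilon+|\nu_h(y)|)/s.$$

Because $Q^+$ contains a cube of side $ch$, the polynomial projection $\Pi$ satisfies $\sup_Q|\Pi\varphi|\le Ch^{-D}\int_{Q^+}|\varphi|$. Apply this to $\widehat x$ minus the Taylor polynomial of $f$ at $y_0$:
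$$|\widehat f(y_0)-f(y_0)|\le Ch^\beta+\frac Cs\Big(\varepsilon+h^{-D}\int_Q|\nu_h|\Big).$$
Bound the right side by its sum over the possible values of $h$. By (9) and Minkowski's inequality, each bracket has $L^q(\Omega)$-norm at most $C(nh^D)^{-1/2}\le Cs\delta$. This proves (5). Integrating and using (F1) gives $\mathcal R_{n,q}\le C\|\delta_n\|_{L^q(\mathcal X)}$.

#### Lower bound

Take uniform densities, $H=\mathrm{Id}$ and $f_0(y)=(y_1,\dots,y_d)$. Let $h(y)=\delta_n(f_0(y))^{1/\beta}\le t_n$. Since $\sigma$ is Lipschitz, $h$ changes by a bounded factor over distances $O(t_n)$.

The Vitali covering lemma gives finitely many disjoint balls, with centers $b_j\in\mathcal Y$ and radii $h_j=h(b_j)$, whose triples cover $\mathcal Y$. Consequently
$$\sum_jh_j^{\beta q+D}\ge c\int_{\mathcal Y}h^{\beta q}=c\,\|\delta_n\|_{L^q(\mathcal X)}^q.$$

Each ball contains a cube $Q_j\subset\mathcal Y$ of side $ch_j$. Let $\chi_j$ be a fixed nonzero smooth bump, rescaled to the middle half of $Q_j$. Choose a unit vector $\theta_j$ attaining $\sigma_j=\sigma(f_0(b_j))$. For a binary vector $\omega$, put
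$$f_\omega=f_0+a\sum_j\omega_jh_j^\beta\chi_j\theta_j.$$
Then $\|f_\omega-f_0\|_\beta\le Ca$. On the support of $\chi_j$, the map $f_0$ stays at distance at least $ch_j$ from $\partial\mathcal X$. So all these models lie in $\mathcal M$ for large $L$ and a small constant $a$.

Changing $\omega_j$ changes only the posterior on $Q_j$, by at most $Cah_j^\beta(\sigma_j+t_n)$. Since $\eta$ is bounded below, the divergence between the two laws of the data is at most
$$Cn\,h_j^D\,a^2h_j^{2\beta}(\sigma_j+t_n)^2=Ca^2\le\tfrac12.$$
Assouad's bound gives $\mathcal R_{n,q}^q\ge c\sum_jh_j^{\beta q+D}\ge c\|\delta_n\|_{L^q(\mathcal X)}^q$.

#### Evaluation of the risk

With $\alpha=2\beta q/(2\beta+D)$,
$$\|\delta_n\|_{L^q(\mathcal X)}^q=n^{-\alpha/2}\int_{\mathcal X}(\sigma+t_n)^{-\alpha}.$$
If $\sigma$ has no zero, the integral is of order one. Otherwise, by Lemma 2(c), it is of order $1$, $\log(1/t_n)$ or $t_n^{\kappa-\alpha}$ according as $\alpha<\kappa$, $\alpha=\kappa$ or $\alpha>\kappa$. These are the three cases of (6). ∎
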